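# THE IRREDUCIBLE MULTIPLICITY OF MODEL CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model class displays meaningful multiplicity when one of its models is about as accurate as the risk minimizer overall and substantially more accurate on some group. Known remedies build an ensemble that no model of the original class beats on any group. But the ensemble lies in a new class, with a Rashomon set of its own. We determine how much multiplicity must remain, whichever class one ends up in. For groups such as the brackets of a numerical attribute, the smallest worst-case multiplicity attainable at capacity $d$, Rashomon tolerance $\eta$ and group mass $\mu$ is

$$\Theta\left(\frac{1}{\ln d}\,\ln\Big(1+\sqrt{\min\{1,\eta\ln d\}/\mu}\Big)\right),$$

for $\eta$ and $\mu$ down to an inverse polynomial in $d$. The lower bound holds for every class that can fit about $1/\mu$ examples, and a version of it holds for arbitrary training algorithms. The upper bound is attained by risk minimization over ensembles that pay for the information they use about group membership. For deterministic classifiers, capacity does not help at all. Every VC class containing the constants has, on some distribution, two exact risk minimizers whose errors on half of the population differ by at least $1/3$. Both obstructions disappear exactly when the groups have finite Littlestone dimension.

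## 1 INTRODUCTION

Equally accurate models can treat a demographic group very differently. This fact underlies the argument that a decision maker must search for less discriminatory alternatives (Black et al., 2022; 2024). Anonymous (2027) calls such multiplicity *meaningful* when some model in a class $\mathcal H$ beats the risk minimizer on a group. That paper removes it by ensembling: the output is a predictor which no member of $\mathcal H$ substantially beats on any group of interest.

This guarantee compares the ensemble with $\mathcal H$. A firm that deploys ensembles, however, has shown that ensembles are available to it. A group may now point to a different ensemble, of the same size and nearly the same accuracy, that serves it better. The firm can ensemble again, and the group can object again. The process is finished only when the deployed model withstands challenges from its own class. We therefore ask: *is there any learnable class in which the search for a less discriminatory alternative comes up empty?*

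We answer this question with matching bounds. The table shows the least worst-case multiplicity among enlargements of $\mathcal H$ of capacity $d$. Here groups have constant mass, and challengers may lose $\eta$ in overall accuracy.

| | Groups of finite Littlestone dimension | Other groups of finite VC dimension |
|---|---|---|
| Deterministic classifiers | $d^{-\Omega(1)}$ | $\Theta(1)$, even for $\eta=0$ |
| Real-valued or randomized predictors | $d^{-\Omega(1)}$ | $\Theta\big(\min\{\sqrt{\eta/\ln d},\,1/\ln d\}\big)$ for $\eta\ge d^{-1/8}$ |

Thresholds of one continuous attribute, such as age or income, already fall in the right-hand column. There, bringing multiplicity down to $\varepsilon$ takes capacity $\exp(\Theta(\min\{\eta/\varepsilon^2,1/\varepsilon\}))$, up to polynomial factors. The tolerance in the phrase "equally accurate" thus decides whether the search can be brought to an end. The cost is polynomial when $\eta\le\varepsilon^2$ and exponential when $\eta\ge\varepsilon$.

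Our results are statistical and worst-case. We do not claim that every population displays this much multiplicity, or that risk minimization over the optimal class is computationally efficient. Constants are not optimized.

### 1.1 Technical Overview

**Constant Multiplicity for Classifiers.** By Ramsey's theorem, any VC class behaves on some long ordered set like a class with a fixed budget of label changes. That budget can be spent entirely on the left half of a population or entirely on the right half, with exactly the same overall error (Section 3).

**A Population in Which Every Group Can Do Better.** Real-valued classes escape this argument. For them we choose the population that maximizes the optimal risk minus $\lambda$ times the entropy. At this population, *every* subpopulation has a better model, by a margin of $\lambda$ times its Kullback–Leibler divergence from the whole (Section 4). Capacity $d$ lets us take $\lambda\asymp1/\ln d$.

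**Moving Into the Rashomon Set.** These better models may be inaccurate overall. In Section 5 we raise the weight of a group continuously and follow the risk minimizer. Either it jumps, which gives an exact tie, or it passes through a model that helps the group and is still nearly optimal. The class need not be convex.

**Ensembles That Pay for Information.** Section 6 reverses the divergence inequality. We combine models by trees whose nodes observe group membership through noise, and we shrink each prediction toward $1/2$ in proportion to the information used. Any two such trees can be combined at a small price, so the risk minimizer has little multiplicity. The information budget bounds the capacity, although the trees may be exponentially large. Three kinds of node give the three regimes of the rate.

### 1.2 Related Work

**Multiplicity and the Rashomon Set.** Following Breiman (2001), much work studies how to search for fairer models among accurate ones (Laufer et al., 2025; Dai et al., 2025; Hays et al., 2025) or how to reconcile competing models (Roth et al., 2023; Haghighat et al., 2026). Than (2026) proves tradeoffs between risk and disparity, including for classes that cannot fit a subgroup. Our question differs in that the class itself is optimized and also supplies the challengers.

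**Multi-Group Learning.** Competing with a fixed benchmark class on every group is possible with polynomially many samples (Rothblum & Yona, 2021; Tosh & Hsu, 2022; Globus-Harris et al., 2022). Recent advances include Ardeshir et al. (2026) and Okoroafor (2026). This literature observes that a given class may have no member that is optimal on all groups, and responds by leaving the class. Our lower bounds apply to every class one might move to.

**Guarantees From Loss Minimization.** The closest techniques are those of Błasiok et al. (2024) and Eaton et al. (2026). The former show that risk minimizers over networks of most sizes, or under a size penalty, are multicalibrated against much smaller networks. The latter bound the disagreement of two models by the gain from doubling model size, and note that this gain is at most $\alpha$ at some distribution-dependent size below $2^{1/\alpha}$. Their tightness results concern particular families, namely juntas and stacking. From both we take the idea of comparing a risk minimizer with a slightly larger composite model. Our upper bound uses one class for all distributions, admits challengers of full size, and does not need strong convexity of the loss.

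**Other Borrowed Ideas.** Bounded alternation along homogeneous sequences is a standard property of VC classes in model theory (Simon, 2015). The induction in Section 6.2 follows the pattern of stable regularity (Malliaris & Shelah, 2014). Entropy as a budget for reweighting appears in Eldan (2020). Our trees are hierarchical mixtures of experts (Jordan & Jacobs, 1994), with information priced in the spirit of rational inattention (Sims, 2003) and of the noisy queries of Ben-David & Blais (2020).

## 2 Meaningful Multiplicity Within a Class

Models are functions $f:\mathcal X\to[0,1]$, and labels are binary. The loss $\ell(u,y)$ is either $(u-y)^2$ or $|u-y|$, and every result holds for both. The second is the zero-one loss of a classifier that predicts $1$ with probability $u$.

We write $L(\mathcal D,f)$ for the expected loss, $L(\mathcal D,f,g)$ for the loss conditional on a group $g\subseteq\mathcal X$, and $\mu_g$ for the mass of $g$. The group family $\mathcal G$ is closed under the complement $g\mapsto\bar g$. The Rashomon set $\mathcal R_\eta(\mathcal F)$ consists of the models in $\mathcal F$ whose loss is within $\eta$ of the infimum over $\mathcal F$.

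**Definition 2.1** (Meaningful Multiplicity at Tolerance $\eta$). A model $h$ *beats $f$ by $\varepsilon$ on $g$* if $L(\mathcal D,h,g)\le L(\mathcal D,f,g)-\varepsilon$. It is an *$(\eta,\varepsilon)$-witness* against $f$ on $g$ if, in addition, $L(\mathcal D,h)\le L(\mathcal D,f)+\eta$.

At $\eta=1$ this is Definition 2.1 of Anonymous (2027). When $f$ is a risk minimizer of $\mathcal F$ and $h\in\mathcal F$, the additional condition says that $h\in\mathcal R_\eta(\mathcal F)$.

**Definition 2.2** (Capacity). A class $\mathcal F$ has *capacity at most $d$* if, for all $n$ and all $x_1,\dots,x_n$, independent uniform signs $\xi_i$ satisfy

$$\mathbb E_\xi\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\xi_if(x_i)\le\sqrt{\frac{d\ln(en)}{n}}.$$

A class of VC dimension or pseudo-dimension $d$ has capacity at most $d$, and so does its convex hull. We call $\mathcal F$ *closed* if its restriction to each finite set is closed. This ensures that risk minimizers exist on finitely supported distributions. Taking the closure does not change capacity.

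**Definition 2.3** (Thresholds and Brackets). The family $\mathcal G$ *contains thresholds* if, for every $N$, there are distinct points $x_1,\dots,x_N$ from which groups cut out every prefix $\{x_1,\dots,x_j\}$. It *contains brackets* if, for every $N$, there are such points from which groups cut out every run $\{x_i,\dots,x_j\}$.

Containing thresholds is equivalent to having infinite Littlestone dimension (Fact A.3). Our main rate is

$$\Lambda(d,\eta,\mu)=\frac1{\ln d}\,\ln\Big(1+\sqrt{\min\{1,\eta\ln d\}/\mu}\Big).$$

For $\mu\le1/2$, it has order $\sqrt{\eta/(\mu\ln d)}$ when $\eta\le\mu/\ln d$. It has order $\ln(1/\mu)/\ln d$ when $\eta\ge1/\ln d$. In between, it grows logarithmically in $\eta$.

All proofs are in Appendices B to F.

## 3 Classifiers Have Constant Multiplicity

We begin with deterministic classifiers. A decision list can remove the multiplicity of a given class, but no learnable class of classifiers removes its own.

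**Theorem 3.1** (Exact Ties). *Let $\mathcal G$ contain thresholds. Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ have finite VC dimension and contain both constants. Then there are a distribution $\mathcal D$, a group $g$ of mass $1/2$, and risk minimizers $c_1,c_2\in\mathcal C$ such that $c_1$ makes no errors on $g$, $c_2$ makes no errors on $\bar g$, and*

$$L(\mathcal D,c,g)+L(\mathcal D,c,\bar g)\ge\tfrac13\qquad\text{for every }c\in\mathcal C.$$

*In particular, $c_1$ is a $(0,1/3)$-witness against $c_2$, and every $c\in\mathcal C$ has a $(0,1/6)$-witness in $\mathcal C$.*

The proof uses a very long sequence of thresholds. If witnesses may lie outside the Rashomon set, logarithmically many binary attributes suffice.

**Theorem 3.2** (Binary Attributes). *Let $\mathcal X=\{0,1\}^k$. Let $\mathcal C$ be a class of classifiers that contains both constants and has VC dimension less than $2^{\lfloor k/3\rfloor}$. Then there are a distribution and an attribute $g=\{x:x_i=1\}$ of mass $1/2$ such that every $c\in\mathcal C$ is beaten by $1/120$, on $g$ or on $\bar g$, by a member of $\mathcal C$.*

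## 4 Distance From Optimality Implies Model Multiplicity

Anonymous (2027, Section 3) shows that multiplicity certifies distance from the Bayes optimal predictor. Our lower bounds for real-valued models rest on a converse, which holds after a change in the population's composition.

Partition $\mathcal X$ into $N$ cells of positive mass under $\mathcal D$, and let $\mathcal D_z$ be the conditional distribution on cell $z$. For a probability vector $p$, write $\mathcal D_p=\sum_zp_z\mathcal D_z$. Let

$$\Gamma=\min_{f\in\mathcal F}L(\mathcal D,f)-\sum_z\mu_z\min_{h\in\mathcal F}L(\mathcal D_z,h)$$

be the gain from giving each cell its own model. If the cells are single points and $\mathcal F$ contains all constants, then $\Gamma$ is the excess risk over the Bayes optimal predictor.

**Theorem 4.1** (Every Group Can Do Better). *Suppose that the set of vectors $(L(\mathcal D_z,f))_z$, for $f\in\mathcal F$, is closed and that $\Gamma>0$. Put $\lambda=\Gamma/(2\ln N)$. There are a reweighting $p$ with $\max_zp_z\le1-\Gamma/2$ and a lottery $\pi$ over risk minimizers for $\mathcal D_p$ such that*

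$$\min_{h\in\mathcal F}L(\mathcal D_q,h)\le\mathbb E_{f\sim\pi}L(\mathcal D_q,f)-\lambda\,\mathrm{KL}(q\|p)$$

*for every $q$ whose support lies in that of $p$. In particular, on every union of cells $g$ with $p(g)>0$, some risk minimizer is beaten by $\lambda\ln(1/p(g))$. If $\mathcal F$ is convex, $\pi$ can be taken to be a single model.*

One population works for all groups at once, and smaller groups have more to gain.

## 5 Bounded Capacity Implies Multiplicity in the Rashomon Set

We now require the witness to be nearly as accurate as the risk minimizer. A class *interpolates* a set of points if it fits every binary labeling of them exactly.

**Theorem 5.1** (Lower Bound). *Let $d\ge1000$ be an integer, $\eta\in(0,1]$ and $\mu\in(0,1/32]$. Let $\mathcal G$ contain brackets. Let $\mathcal F$ be a closed class of capacity at most $d$ that interpolates every set of fewer than $1/(16\mu)$ points. Then there are a distribution, a risk minimizer $f^*\in\mathcal F$, and a group $g$ of mass at least $\mu$ such that some $h\in\mathcal R_\eta(\mathcal F)$ beats $f^*$ on $g$ by $\Lambda(d,\eta,\mu)/6000$.*

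At $\mu=1/32$, the interpolation condition holds as soon as $\mathcal F$ contains the constants $0$ and $1$. Some such condition is needed for small groups. For example, under squared loss, a nearly optimal constant predictor cannot beat the best constant by more than $2\sqrt\eta$ on any group.

For groups of constant mass, a different way of choosing the model does not help. Call $\mathcal G$ *$d$-separating* if it contains thresholds, or if $\mathcal X=\{0,1\}^k$ with $k\ge16\ln d$ and $\mathcal G$ contains the $k$ attributes. Below, $c_0>0$ is an absolute constant.

**Theorem 5.2** (Every Model Has a Witness). *Let $d\ge1000$ be an integer, $\eta\in(0,1]$, and let $\mathcal G$ be $d$-separating. Let $\mathcal F$ be a closed class of capacity at most $d$ containing the constants $0$ and $1$. There are a distribution and a group $g$, with $\mu_g,\mu_{\bar g}\ge1/128$, such that every $f\in\mathcal F$ is beaten on $g$ or on $\bar g$ by a member of $\mathcal R_\eta(\mathcal F)$, by*

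$$c_0\min\big\{\sqrt{\eta/\ln d},\ 1/\ln d\big\}.$$

Nor does it help to avoid naming a class. For a possibly randomized algorithm $\mathsf A$, let $\mathsf A(\mathcal D)$ be the model it trains on $n$ samples from $\mathcal D$. We measure the losses of this model in expectation over training.

**Corollary 5.3** (Arbitrary Training Algorithms). *Let $n\ge4$, $\eta\in(0,1]$, and let $\mathcal G$ be $n$-separating. Suppose that $\mathsf A$ fits an example exactly whenever it is given $n$ copies of it. Then there are distributions $\mathcal D,\mathcal D'$ over one finite set of labeled points, and a group of $\mathcal D$-mass at least $1/128$, on which $\mathsf A(\mathcal D')$ is an $(\eta,\varepsilon)$-witness against $\mathsf A(\mathcal D)$ under $\mathcal D$, with*

$$\varepsilon=c_0\min\big\{\sqrt{\eta/\ln n},\ 1/\ln n\big\}.$$

The alternative here is produced by the same algorithm, with the same sample size, from reweighted data.

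## 6 Minimizing Model Multiplicity via Ensembling

We give two ways to enlarge a base class $\mathcal H$. The first matches the lower bounds of Section 5. The second does much better when $\mathcal G$ does not contain thresholds.

### 6.1 Ensembling via Information-Priced Trees

Fix a budget $I>0$ and a power of two $T\ge4$.

A *gate* consists of a group $g\in\mathcal G$ and three multiples of $1/T$: numbers $\rho_0,\rho_1\in[0,1]$ and $\sigma\in(0,1)$. It sends $x$ to child $1$ with probability $P(1|x)$, which is $\rho_1$ for $x\in g$ and $\rho_0$ otherwise. With the remaining probability it sends $x$ to child $0$. Its *reference law* is $Q(1)=\sigma$, $Q(0)=1-\sigma$. Its *charge* to $x$ is the order-two Rényi divergence

$$\kappa(x)=\ln\sum_{j\in\{0,1\}}\frac{P(j|x)^2}{Q(j)}\ \ge 0.$$

**Definition 6.1** (Information-Priced Trees). Take a finite binary tree with a gate at each internal node and a model $h_\omega\in\mathcal H$ at each leaf $\omega$. Let $P(\omega|x)$ be the probability that $x$ reaches $\omega$. Let $C_\omega(x)$ be the sum of the charges on the path to $\omega$, and let $|\omega|$ be the depth of $\omega$. The tree computes

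$$f(x)=\tfrac12+\sum_\omega P(\omega|x)\,w_\omega(x)\big(h_\omega(x)-\tfrac12\big),\qquad w_\omega(x)=\max\Big\{0,\ 1-\frac{C_\omega(x)}I-\frac{|\omega|}T\Big\}.$$

We write $\mathcal F_{I,T}$ for the class of these functions.

Trees with one leaf show that $\mathcal H\subseteq\mathcal F_{I,T}$.

**Lemma 6.2** (Capacity). *If the pseudo-dimension of $\mathcal H$ and the VC dimension of $\mathcal G$ are at most $v$, where $v\ge1$, then $\mathcal F_{I,T}$ has capacity at most $2e^IT^2v$. It is closed if $\mathcal H$ is.*

**Theorem 6.3** (Upper Bound). *Let $d$ exceed a suitable absolute constant, and let $v\le d^{1/8}$ be as in Lemma 6.2. There is a class $\mathcal F\supseteq\mathcal H$ of capacity at most $d$ with the following property. Let $\mathcal D$ be any distribution, and let $f\in\mathcal F$ have loss within $d^{-1/4}$ of the infimum over $\mathcal F$. Then for all $\eta,\mu\in[d^{-1/8},1]$, every $g\in\mathcal G$ of mass at least $\mu$, and every $h\in\mathcal F$ with $L(\mathcal D,h)\le L(\mathcal D,f)+\eta$,*

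$$L(\mathcal D,f,g)-L(\mathcal D,h,g)\le60\,\Lambda(d,\eta,\mu).$$

*With probability at least $1-2e^{-2d}$, every empirical risk minimizer on $n\ge d^2$ samples is such an $f$.*

One class serves all tolerances, all group sizes and both losses. The training objective is the overall risk, with no group constraints. Together with Theorem 5.1, this determines the optimal rate.

**Corollary 6.4** (The Optimal Rate). *In the setting of Theorem 6.3, let $d$ be an integer, let $\mu\le1/32$, and let $\mathcal G$ contain brackets. Let $\mathcal H$ be closed and interpolate every set of fewer than $1/(16\mu)$ points. For a closed class $\mathcal F$, consider the largest margin by which a member of $\mathcal R_\eta(\mathcal F)$ beats a risk minimizer on a group of mass at least $\mu$, in the worst case over distributions. The infimum of this quantity over closed $\mathcal F\supseteq\mathcal H$ of capacity at most $d$ is $\Theta(\Lambda(d,\eta,\mu))$.*

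For example, $\mathcal G$ may be the intervals of the real line and their complements, and $\mathcal H$ the indicators of unions of at most $d^{1/8}/2$ intervals.

### 6.2 Ensembling via Nested Decision Lists

Give the empty set depth $-1$ and every nonempty set depth at least $0$. A set $A\subseteq\mathcal X$ has *depth* at least $j+1$ if, for some $g\in\mathcal G$, both $A\cap g$ and $A\setminus g$ have depth at least $j$. The depth $t$ of $\mathcal X$ is finite exactly when $\mathcal G$ has finite Littlestone dimension (Fact A.3). For instance, groups that test the value of one of $t$ categorical attributes give depth at most $t$, however many values the attributes take.

Fix an integer $m\ge1$. Set $m_t=m$ and $m_{j-1}=2m_j^2$. Let $\mathcal F_0=\mathcal H$. Let $\mathcal F_j$ consist of the decision lists with $m_j$ rules of the form "if $x\in g$, use $f$" and one default model, where the groups come from $\mathcal G$ and all models come from $\mathcal F_{j-1}$. Thus $\mathcal F_t\supseteq\mathcal H$ results from $t$ rounds of decision list ensembling.

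**Theorem 6.5** (Repeated Ensembling Stabilizes). *Let $\mathcal X$ have finite depth $t$, and let $v$ be as in Lemma 6.2. Then $\mathcal F_t$ has capacity at most $v(2m)^{2^t}$. For every distribution, every $f\in\mathcal R_\alpha(\mathcal F_t)$, every $h\in\mathcal F_t$ and every $g\in\mathcal G$ of positive mass,*

$$L(\mathcal D,f,g)-L(\mathcal D,h,g)\le\frac{\alpha+2/m}{\mu_g}.$$

*If $\mathcal H$ consists of classifiers, then $\mathcal F_t$ is a class of classifiers of finite VC dimension.*

Theorems 3.1 and 6.5 give a dichotomy. A VC class of classifiers containing the constants can be enlarged to VC classes with arbitrarily little multiplicity, on groups of any fixed minimum mass, if and only if $\mathcal G$ has finite Littlestone dimension.

## REFERENCES

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

Anonymous. Reimagining meaningful model multiplicity. Under review at *ICLR*, 2027.

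N. Ardeshir, S. Deng, D. Hsu, and J. Liu. Group-realizable multi-group learning by minimizing empirical risk. arXiv:2601.16922, 2026.

S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

E. Black, M. Raghavan, and S. Barocas. Model multiplicity: Opportunities, concerns, and solutions. *FAccT*, 2022.

E. Black, L. Koepke, P. Kim, S. Barocas, and M. Hsu. The legal duty to search for less discriminatory algorithms. arXiv:2406.06817, 2024.

J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.

L. Breiman. Statistical modeling: The two cultures. *Statistical Science*, 16(3), 2001.

G. Dai, P. Ravishankar, R. Yuan, E. Black, and D. B. Neill. Be intentional about fairness!: Fairness, size, and multiplicity in the Rashomon set. *EAAMO*, 2025.

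E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

I. Globus-Harris, M. Kearns, and A. Roth. An algorithmic framework for bias bounties. *FAccT*, 2022.

P. Haghighat, H. Anahideh, and C. Rudin. Resolving predictive multiplicity for the Rashomon set. arXiv:2601.09071, 2026.

C. Hays, B. Laufer, S. Barocas, and M. Raghavan. Statistical guarantees in the search for less discriminatory algorithms. arXiv:2512.23943, 2025.

M. I. Jordan and R. A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 6(2), 1994.

B. Laufer, M. Raghavan, and S. Barocas. What constitutes a less discriminatory algorithm? *Symposium on Computer Science and Law*, 2025.

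M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 366, 2014.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

A. Roth, A. Tolbert, and S. Weinstein. Reconciling individual probability forecasts. *FAccT*, 2023.

G. N. Rothblum and G. Yona. Multi-group agnostic PAC learnability. *ICML*, 2021.

P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

C. A. Sims. Implications of rational inattention. *Journal of Monetary Economics*, 50(3), 2003.

K. Than. No-Free-Fairness: Fundamental limits and trade-offs in learning systems. arXiv:2606.17810, 2026.

C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

## A Formal Preliminaries and Notation

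Both losses are convex and $2$-Lipschitz in $u\in[0,1]$. They satisfy $\ell(y,y)=0$ and $(u-y)^2\le\ell(u,y)\le1$. We make the usual measurability assumptions. Facts A.1 and A.2 are standard (Mohri et al., 2018).

**Fact A.1** (Sauer; Massart). A class of VC dimension at most $v$ has at most $\sum_{i\le v}\binom ni\le(en)^v$ patterns on $n$ points. If $\mathcal A$ is a set of at most $M$ vectors of Euclidean norm at most $1$, then $\mathbb E_\xi\max_{a\in\mathcal A}\langle\xi,a\rangle\le\sqrt{2\ln M}$.

**Fact A.2** (Uniform Convergence). Let $\mathcal F$ have capacity at most $d$. With probability at least $1-2e^{-2ns^2}$ over $n$ samples, the empirical and true losses of every $f\in\mathcal F$ differ by at most $4\sqrt{d\ln(en)/n}+s$.

**Fact A.3** (Shelah and Hodges; see Alon et al., 2019). A binary class has infinite Littlestone dimension if and only if, for every $N$, it has members $g_1,\dots,g_N$ and points $x_1,\dots,x_N$ with $g_i(x_j)=1$ exactly when $j\le i$.

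This condition is symmetric in points and groups, after reversing the order. The depth of $\mathcal X$ in Section 6.2 is the Littlestone dimension of the dual class of $\mathcal G$. It is therefore finite exactly when $\mathcal G$ does not contain thresholds.

We also use the identity

$$h(x)-\tfrac12=\int_0^1s_{h,\tau}(x)\,d\tau,\qquad s_{h,\tau}(x)=\mathbb 1[h(x)>\tau]-\tfrac12.\tag{1}$$

If $\mathcal H$ has pseudo-dimension at most $v$, then for each fixed $\tau$ the functions $s_{h,\tau}$ have at most $(en)^v$ patterns on $n$ points. By (1) and Fact A.1, any class with this pattern bound has capacity at most $v/2$.

## B Deferred Proofs from Section 3

*Proof of Theorem 3.1.* Let $v$ be the VC dimension of $\mathcal C$, and put $r=2v+2$. Take a long sequence of points from which groups cut out all prefixes. For each $s\le r$, color every increasing $s$-tuple by the set of patterns that $\mathcal C$ realizes on it. There are finitely many colors. Applying Ramsey's theorem once for each $s$ gives a subsequence $Y$ of $2r$ points on which all increasing $s$-tuples have the same pattern set $W_s$.

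An alternating word of length $r$ contains every binary word of length $v+1$ as a subsequence. If $W_r$ contained an alternating word, then $W_{v+1}$ would contain all words, which is impossible. Let $m<r$ be the largest $s\le r$ such that $W_s$ contains an alternating word, and let $a\in W_m$ be such a word. By maximality, every $c\in\mathcal C$ changes value at most $m-1$ times along $Y$.

If $m=1$, every classifier is constant on $Y$. Let $\mathcal D$ be uniform on two points of $Y$, labeled $0$ and $1$, and let $g$ contain only the first. Every classifier errs on exactly one point, and the two constants serve as $c_1$ and $c_2$.

If $m\ge2$, let $\mathcal D$ be uniform on $2m$ points of $Y$, labeled by the word $aa$. Let $g$ cut out the first $m$ points. The word $aa$ has $m-1+2\lfloor m/2\rfloor$ changes, and flipping one letter removes at most two of them. So every $c\in\mathcal C$ makes at least $\lfloor m/2\rfloor$ errors. This gives

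$$L(\mathcal D,c,g)+L(\mathcal D,c,\bar g)\ge\lfloor m/2\rfloor/m\ge1/3.$$

Since $a\in W_m$, some $c_1\in\mathcal C$ equals $a$ on the first half. It has then used all of its changes, so on the second half it is constantly equal to the last letter of $a$. That letter occurs $\lceil m/2\rceil$ times in $a$. Hence $c_1$ makes exactly $\lfloor m/2\rfloor$ errors and is a risk minimizer. Symmetrically, some risk minimizer $c_2$ equals $a$ on the second half. □

*Proof of Theorem 3.2.* Let $V(\mathcal D)=\min_{c\in\mathcal C}L(\mathcal D,c)$. If the conclusion fails, then for every $\mathcal D$ and every attribute $g$ of mass $1/2$,

$$V(\mathcal D)\le\tfrac12V(\mathcal D\mid g)+\tfrac12V(\mathcal D\mid\bar g)+\tfrac1{120}.\tag{2}$$

We show by induction that every subcube with $3j$ free coordinates contains a shattered set of size $2^j$. At $j=\lfloor k/3\rfloor$ this contradicts the bound on the VC dimension. For $j=0$, the constants shatter a point.

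Split a subcube with $3j+3$ free coordinates into eight subcubes, using three attributes. Choose a shattered set of size $2^j$ in each. Let $S$ be their union, of size $n=8\cdot2^j$. For any labeling of $S$, apply (2) to the uniform distribution at each of the three levels of splitting. Every split is balanced, and each of the eight parts can be fit exactly. Hence $V\le1/40$.

Thus every labeling of $S$ is within Hamming distance $n/40$ of a pattern of $\mathcal C$. Recall that $\sum_{i\le\gamma n}\binom ni\le2^{nH_2(\gamma)}$ for $\gamma\le1/2$, where $H_2$ is the binary entropy. Since $H_2(1/40)<0.17$, the class has more than $2^{0.83n}$ patterns on $S$. Since $H_2(1/4)<0.82$, Fact A.1 shows that it shatters a subset of size $n/4=2^{j+1}$. □

## C Deferred Proofs from Section 4

We work with a nonempty compact set $\mathcal L\subseteq[0,1]^N$ of loss vectors. For a probability vector $p$, put $V(p)=\min_{b\in\mathcal L}\langle p,b\rangle$. A vector attaining this minimum is a *minimizer at $p$*. We write $\mathrm{Ent}$ for entropy in natural units.

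**Lemma C.1.** *For every $\lambda>0$ there are a probability vector $p$ and a convex combination $\bar b$ of minimizers at $p$ such that $V(p)\ge\max_qV(q)-\lambda\ln N$ and*

$$V(q)\le\langle q,\bar b\rangle-\lambda\,\mathrm{KL}(q\|p)\qquad\text{whenever }\operatorname{supp}q\subseteq\operatorname{supp}p.\tag{3}$$

*Proof.* Let $p$ maximize the continuous function $V-\lambda\,\mathrm{Ent}$, and let $\Psi$ be the maximum value. Since $0\le\mathrm{Ent}\le\ln N$, we have $V(p)\ge\Psi\ge\max_qV(q)-\lambda\ln N$.

On the support of $p$, define $\beta_z=\Psi+\lambda\ln(1/p_z)$. Then $\langle p,\beta\rangle=V(p)$. For $q$ supported there,

$$\langle q,\beta\rangle=\Psi+\lambda\,\mathrm{Ent}(q)+\lambda\,\mathrm{KL}(q\|p)\ge V(q)+\lambda\,\mathrm{KL}(q\|p).\tag{4}$$

In particular, $\max_q\min_{b\in\operatorname{conv}\mathcal L}\langle q,b-\beta\rangle\le0$, with the maximum over these $q$. By the minimax theorem, some $\bar b\in\operatorname{conv}\mathcal L$ satisfies $\bar b\le\beta$ on the support of $p$. Then

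$$V(p)\le\langle p,\bar b\rangle\le\langle p,\beta\rangle=V(p).$$

So $\bar b$ is a combination of minimizers at $p$, and $\bar b=\beta$ on the support. Now (4) is (3). □

*Proof of Theorem 4.1.* Apply Lemma C.1 to the vectors with entries $L(\mathcal D_z,f)-\min_hL(\mathcal D_z,h)$. Subtracting the cellwise minima changes neither the minimizers nor the differences between models, so (3) is the claimed inequality.

We have $\max_qV(q)\ge\Gamma$, so $V(p)\ge\Gamma/2$. For each $z$, some vector vanishes at $z$, so $V(p)\le1-p_z$. This bounds $\max_zp_z$.

For a union of cells $g$, take $q=p(\cdot\mid g)$. Its divergence from $p$ is $\ln(1/p(g))$, and some model in the lottery has loss on $g$ at least the lottery's average.

If $\mathcal F$ is convex, the mean model of $\pi$ has at most the lottery's loss on each cell. Its overall loss cannot be smaller than the lottery's. So equality holds on every cell in the support of $p$, and the mean model can replace $\pi$. □

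## D Deferred Proofs from Section 5

For $g\subseteq[N]$ with $p(g)>0$, write $b[g]=\sum_{z\in g}p_zb_z/p(g)$ for the conditional loss.

**Lemma D.1** (Tilting). *Let $p,\bar b,\lambda$ be as in Lemma C.1. Let $\nu=p(g)\in(0,1/2]$ and $\theta\in(0,1]$, and put*

$$\varepsilon=\frac\lambda{32}\ln\big(1+\sqrt{\theta/\nu}\big).$$

*There is a distribution $p'$, with the same conditionals as $p$ on $g$ and on $\bar g$, and with $p'(g)\ge\nu$ and $p'(\bar g)\ge1/4$, for which the following hold.*

1. *There are a minimizer $b^*$ at $p'$ and a vector $b\in\mathcal L$ with $\langle p',b\rangle\le V(p')+\lambda\theta/16$ and $b[g]\le b^*[g]-\varepsilon$.*
2. *Every $b'\in\mathcal L$ satisfies $b'[g]-b[g]\ge\nu\varepsilon$ or $b'[\bar g]-b^*[\bar g]\ge\nu\varepsilon$.*

*Proof.* Let $A=\sqrt{\theta/\nu}$. For $a\in[0,A]$, define

$$p^a_z=\frac{p_z(1+a\mathbb 1[z\in g])}{1+a\nu},\qquad J_a(b)=(1+a\nu)\langle p^a,b\rangle=\langle p,b\rangle+a\nu\,b[g].$$

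Each $p^a$ has the required conditionals, and it has the required masses because $a\nu\le1$. Put

$$K(a)=(1+a\nu)\,\mathrm{KL}(p^a\|p)=\nu(1+a)\ln(1+a)-(1+a\nu)\ln(1+a\nu).$$

Then $K(0)=0$ and $K'(a)=\nu\,(\ln(1+a)-\ln(1+a\nu))$. Using $a\le(1+a/2)\ln(1+a)$ and $a\le\nu^{-1/2}$, we get

$$\ln(1+a\nu)\le a\nu\le(\nu+\sqrt\nu/2)\ln(1+a)\le\tfrac78\ln(1+a).$$

So $K'(a)\ge\frac\nu8\ln(1+a)$. Concavity of the logarithm then gives $K(A)\ge\frac{\nu A}{16}\ln(1+A)$, that is, $\lambda K(A)\ge2\varepsilon A\nu$.

Choose a minimizer $b^0$ at $p$ with $b^0[g]\ge\bar b[g]$, and write $\gamma=b^0[g]$. If $b^A$ minimizes $J_A$, then by (3),

$$V(p)+A\nu\,b^A[g]\le J_A(b^A)\le J_A(\bar b)-\lambda K(A)\le V(p)+A\nu(\gamma-2\varepsilon).$$

Hence $b^A[g]\le\gamma-2\varepsilon$.

Let $S^+$ be the set of $a\in[0,A]$ for which $J_a$ has a minimizer whose conditional loss on $g$ is at least $\gamma-\varepsilon$. Define $S^-$ in the same way with "at most". Both sets are closed, by compactness of $\mathcal L$. They cover $[0,A]$, with $0\in S^+$ and $A\in S^-$. Since an interval is connected, they share a point $a$. Let $b^+$ and $b^-$ be the corresponding minimizers of $J_a$.

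If $b^-[g]\le\gamma-2\varepsilon$, take $(p',b^*,b)=(p^a,b^+,b^-)$. Both vectors are minimizers at $p'$, so item 1 holds.

Otherwise take $(p',b^*,b)=(p,b^0,b^-)$. Then $b[g]\le b^*[g]-\varepsilon$, and $J_a(b^-)\le J_a(b^0)$ gives

$$\langle p,b^-\rangle-V(p)\le a\nu(\gamma-b^-[g])\le2\varepsilon A\nu\le\frac{\lambda A^2\nu}{16}=\frac{\lambda\theta}{16}.$$

So item 1 holds in this case too.

For item 2, observe that

$$p'(g)\big(b'[g]-b[g]\big)+p'(\bar g)\big(b'[\bar g]-b^*[\bar g]\big)=\langle p',b'-b^*\rangle+p'(g)\big(b^*[g]-b[g]\big)\ge\nu\varepsilon.$$

The left side is a weighted average of the two differences, so one of them is at least $\nu\varepsilon$. □

**Lemma D.2** (A Hard Labeling). *If $\mathcal F$ has capacity at most $d$, for an integer $d\ge1000$, then any $N=d^2$ distinct points have a labeling on which every $f\in\mathcal F$ has average loss at least $1/8$.*

*Proof.* With $\xi=2y-1$, we have $\ell(u,y)\ge(u-y)^2\ge\frac14-\xi(u-\frac12)$. For uniformly random labels, the expected infimum of the average loss is therefore at least $\frac14-\sqrt{(1+2\ln d)/d}\ge\frac18$. □

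*Proof of Theorem 5.1.* Take $N=d^2$ points from which groups cut out all runs, and label them by Lemma D.2. Let $\mathcal L$ be the set of loss vectors of $\mathcal F$ on these points. Apply Lemma C.1 with $\lambda=1/(32\ln d)$. Since $\lambda\ln N=1/16$, we get $V(p)\ge1/16$.

Let $M=\lfloor1/(16\mu)\rfloor\ge2$. Some model fits the $M-1$ heaviest points exactly. The other points therefore have total mass at least $1/16$, and each of them has mass at most $1/M$. They form at most $M$ runs, so one run has mass at least $1/(16M)$.

If this run contains a point of mass at least $1/(16M)$, let $g$ cut out that point. Otherwise let $g$ cut out the shortest initial part of the run with mass at least $1/(16M)$, which has mass at most $1/(8M)$. In both cases $\nu=p(g)$ satisfies

$$\mu\le\frac1{16M}\le\nu\le\frac1M\le\min\{\tfrac12,\,32\mu\}.$$

Apply Lemma D.1 with $\theta=\min\{1,\eta\ln d\}$. Since $\lambda\theta/16\le\eta$, item 1 gives a model in the $\eta$-Rashomon set that beats a risk minimizer on $g$. By concavity of the logarithm, the margin satisfies

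$$\frac{\ln(1+\sqrt{\theta/\nu})}{1024\ln d}\ge\frac{\ln(1+\sqrt{\theta/\mu})}{1024\sqrt{32}\,\ln d}\ge\frac{\Lambda(d,\eta,\mu)}{6000}.\qquad\square$$

**Lemma D.3** (Balanced Groups). *If $\mathcal G$ is $d$-separating, there are $d^2$ points such that every distribution on them with largest atom at most $15/16$ gives some group a mass in $[1/128,1/2]$.*

*Proof.* For thresholds, consider a median point of the distribution. The points before it and the points after it each have mass at most $1/2$, and together they have mass at least $1/16$. The heavier of these sets is a prefix or the complement of one.

For attributes, Hoeffding's inequality shows that a Hamming ball of radius $k/4$ contains at most an $e^{-k/8}\le d^{-2}$ fraction of the cube. So we can greedily choose $d^2$ points with pairwise distances above $k/4$. Two independent draws from the distribution differ with probability at least $1/16$. Hence they differ in some fixed coordinate $i$ with probability at least $1/64$. If attribute $i$ has mass $\nu_i$, this says $2\nu_i(1-\nu_i)\ge1/64$. The attribute or its complement is the required group. □

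*Proof of Theorem 5.2.* Label the points of Lemma D.3 by Lemma D.2, and apply Lemma C.1 with $\lambda=1/(32\ln d)$. Again $V(p)\ge1/16$. Each single point can be fit exactly, so $\max_zp_z\le15/16$. Lemma D.3 then gives a group of mass $\nu\in[1/128,1/2]$.

Apply Lemma D.1 with $\theta=\min\{1,\eta\ln d\}$. Both $b$ and $b^*$ come from the $\eta$-Rashomon set. By item 2, every model is beaten on $g$ or on $\bar g$ by one of them, with margin

$$\nu\varepsilon\ge\frac{\ln(1+\sqrt\theta)}{2^{17}\ln d}\ge2^{-18}\,\frac{\sqrt\theta}{\ln d}.$$

This is the claim with $c_0=2^{-18}$. □

*Proof of Corollary 5.3.* Take the $N=n^2$ points of Lemma D.3, and let $p^0$ be uniform on them. A test point is absent from the training sample with probability at least $3/4$. Under uniformly random labels, its expected loss is then at least $1/4$. So we can fix a labeling on which $\mathsf A(\mathcal D_{p^0})$ has expected loss at least $3/16$ under $\mathcal D_{p^0}$.

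Let $b^q$ be the vector of expected losses of $\mathsf A(\mathcal D_q)$ on the $N$ points. It is a polynomial in $q$, so the set $\mathcal L$ of all $b^q$ is compact.

If $V(p^0)<1/8$, some $b^q$ beats $b^{p^0}$ overall by at least $1/16$ under $p^0$. It then does so on $g$ or on $\bar g$, where $g$ is the group that Lemma D.3 gives for $p^0$. This proves the claim in this case.

Otherwise $V(p^0)\ge1/8$. By the assumption on $\mathsf A$, for each point some vector in $\mathcal L$ vanishes there. These are the only properties of $\mathcal L$ used in the proof of Theorem 5.2. Run that proof with $n$ in place of $d$, take $\mathcal D=\mathcal D_{p'}$, and apply item 2 of Lemma D.1 to $b'=b^{p'}$. □

## E Deferred Proofs from Section 6.1

*Proof of Lemma 6.2.* For a leaf $\omega$, let $Q(\omega)$ be the product of the reference probabilities along its path. These numbers sum to $1$. Put $u_\omega(x)=P(\omega|x)w_\omega(x)/Q(\omega)$.

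At each gate, $\sum_jP(j|x)^2e^{-\kappa(x)}/Q(j)=1$. Induction on the tree gives

$$\sum_\omega\frac{P(\omega|x)^2}{Q(\omega)}\,e^{-C_\omega(x)}=1.$$

Since $w_\omega^2\le\mathbb 1[C_\omega\le I]\le e^{I-C_\omega}$, it follows that

$$\sum_\omega Q(\omega)\,u_\omega(x)^2\le e^I\qquad\text{for every }x.\tag{5}$$

Fix $x_1,\dots,x_n$, and view functions as vectors in $\mathbb R^n$. The vector $u_\omega$ is zero if $|\omega|\ge T$. Otherwise it is determined by fewer than $T$ pairs, each consisting of a gate restricted to the sample and a child. There are at most $B=2(T+1)^3(en)^v$ such pairs.

For $\tau\in[0,1]$, let $\mathcal A_\tau$ consist of the zero vector and the normalizations of all nonzero coordinatewise products $u_\omega s_{h,\tau}$, over all trees, leaves and $h\in\mathcal H$. Then $|\mathcal A_\tau|\le B^T(en)^v$. As $T\ge4$,

$$\ln|\mathcal A_\tau|\le2T^2+(T+1)v\ln(en)\le3T^2v\ln(en).$$

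Let $Z_\tau=\max_{a\in\mathcal A_\tau}\langle\xi,a\rangle\ge0$. We have $\|u_\omega s_{h,\tau}\|_2=\|u_\omega\|_2/2$. By (1), Cauchy–Schwarz and (5), every $f\in\mathcal F_{I,T}$ satisfies

$$\langle\xi,f-\tfrac12\rangle=\int_0^1\sum_\omega Q(\omega)\langle\xi,u_\omega s_{h_\omega,\tau}\rangle\,d\tau\le\frac12\sum_\omega Q(\omega)\|u_\omega\|_2\int_0^1Z_\tau\,d\tau\le\frac{\sqrt{ne^I}}2\int_0^1Z_\tau\,d\tau.$$

Fact A.1 gives $\mathbb EZ_\tau\le\sqrt{6T^2v\ln(en)}$. Taking expectations and dividing by $n$ bounds the capacity by $\frac32e^IT^2v$.

Finally, cutting a tree off at depth $T$ does not change its function. On a finite set there are thus finitely many choices of shape and gates, and for each choice the function depends continuously on the leaf models. If $\mathcal H$ is closed, the restriction of $\mathcal F_{I,T}$ is a finite union of compact sets. □

**Lemma E.1** (Gate Inequality). *Let $f,h\in\mathcal F_{I,T}$. Suppose that $f$ has loss within $1/T$ of the infimum over $\mathcal F_{I,T}$, and that $L(\mathcal D,h)\le L(\mathcal D,f)+\eta$. Let $g\in\mathcal G$ have mass $\nu>0$, and put $\Delta=L(\mathcal D,f,g)-L(\mathcal D,h,g)$. Then every gate on $g$ satisfies*

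$$(\rho_1-\rho_0)\,\nu\Delta\le\rho_0\eta+\frac{\mathbb E[\kappa(x)]}I+\frac2T.\tag{6}$$

*Proof.* Let $f'\in\mathcal F_{I,T}$ have this gate at its root, the tree of $f$ as child $0$, and the tree of $h$ as child $1$. Adding the root changes each leaf weight $w_\omega(x)$ by at most $\kappa(x)/I+1/T$. Hence

$$\big|f'(x)-P(0|x)f(x)-P(1|x)h(x)\big|\le\tfrac12\big(\kappa(x)/I+1/T\big).$$

The loss is convex and $2$-Lipschitz, so

$$L(\mathcal D,f')\le L(\mathcal D,f)+\mathbb E\big[P(1|x)\big(\ell(h(x),y)-\ell(f(x),y)\big)\big]+\frac{\mathbb E[\kappa(x)]}I+\frac1T.$$

The first expectation on the right equals $\rho_0\big(L(\mathcal D,h)-L(\mathcal D,f)\big)-(\rho_1-\rho_0)\nu\Delta$. Combining this with $L(\mathcal D,f')\ge L(\mathcal D,f)-1/T$ gives (6). □

*Proof of Theorem 6.3.* Let $I=\frac14\ln d$, let $T$ be the power of two in $(d^{1/4}/2,\,d^{1/4}]$, and let $\mathcal F=\mathcal F_{I,T}$. For large $d$ we have $I\ge2$, $T\ge4$ and $T\ge Id^{1/8}$. By Lemma 6.2, the capacity is at most $2d^{7/8}\le d$.

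Fix $f,h,g$ as in the theorem. Lemma E.1 applies because $d^{-1/4}\le1/T$. We may assume $\Delta\ge0$. With $\nu=\mu_g\ge\mu$, our parameters satisfy

$$1/T\le\eta\qquad\text{and}\qquad1/T\le\nu/I\le\nu/2.$$

Put $U=\min\{1,\eta I\}/\nu$. We choose a gate in each of three cases.

*Case 1: $\eta I\ge1$, so that $U=1/\nu\ge1$.* Take $\rho_0=0$ and $\rho_1=1$. Let $\sigma$ be the largest power of two that is at most $\nu/2$. Then $\sigma\ge1/T$ and $\sigma>\nu/4$. The charge is $\ln(1/\sigma)\le\ln(4U)$ on $g$. Off $g$ it is $\ln\frac1{1-\sigma}\le2\sigma\le\nu$. By (6),

$$I\Delta\le3+\ln(4U).$$

*Case 2: $\eta I<1$ and $U>1$.* Let $\sigma$ be the largest power of two that is at most $1/U$. Since $\nu<1/U<1$, we have $1/T\le\sigma\le1/2$. Take $\rho_0=\sigma$ and $\rho_1=1$. The charge is $\ln(1/\sigma)\le\ln(2U)$ on $g$ and zero off $g$. Also $\rho_0\eta\le\eta/U=\nu/I$. By (6),

$$I\Delta\le6+2\ln(2U).$$

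*Case 3: $\eta I<1$ and $U\le1$.* Let $a$ be the smallest power of two that is at least $\sqrt U$. Then $a\le\min\{1,2\sqrt U\}$ and $a\ge\sqrt\eta\ge T^{-1/2}\ge2/T$. Take $\rho_0=\sigma=1/2$ and $\rho_1=(1+a)/2$. The charge is $\ln(1+a^2)\le a^2$ on $g$ and zero off $g$. By (6), $a\nu\Delta/2\le5\eta/2+\nu a^2/I$, so

$$I\Delta\le5U/a+2a\le9\sqrt U.$$

For $U\ge1$ we have $\ln U\le2\ln(1+\sqrt U)$ and $\ln2\le\ln(1+\sqrt U)$. For $U\le1$ we have $\sqrt U\ln2\le\ln(1+\sqrt U)$. So in all three cases $I\Delta\le15\ln(1+\sqrt U)$. Since $U\le\min\{1,\eta\ln d\}/\mu$, this gives $\Delta\le60\,\Lambda(d,\eta,\mu)$.

For the last claim, apply Fact A.2 with $s=d^{-1/2}$ and $n\ge d^2$. With probability at least $1-2e^{-2d}$, every empirical risk minimizer has excess risk at most $8\sqrt{(1+2\ln d)/d}+2d^{-1/2}$. This is at most $d^{-1/4}$ for large $d$. □

*Proof of Corollary 6.4.* Every $\mathcal F\supseteq\mathcal H$ inherits the interpolation property, so Theorem 5.1 gives the lower bound. The class of Theorem 6.3 is closed by Lemma 6.2 and gives the upper bound. □

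## F Deferred Proofs from Section 6.2

Write $\operatorname{patch}(g,h,f)$ for the model equal to $h$ on $g$ and to $f$ elsewhere. Put $\delta_0=0$ and $\delta_j=2/m_j$ for $1\le j\le t$.

**Lemma F.1** (Approximate Closure). *Let $0\le j\le t$, and let $\mathcal D$ be concentrated on a set $A$ of depth at most $j$. For all $f,h\in\mathcal F_j$ and $g\in\mathcal G$, some $f'\in\mathcal F_j$ differs from $\operatorname{patch}(g,h,f)$ with probability at most $\delta_j$.*

*Proof.* We use induction on $j$. If $j=0$, then $A\cap g$ or $A\setminus g$ is empty, and $f'=f$ or $f'=h$ works.

Let $j\ge1$. One of $A\cap g$ and $A\setminus g$ has depth at most $j-1$. Since $\operatorname{patch}(g,h,f)=\operatorname{patch}(\bar g,f,h)$, we may assume that it is $A\cap g$. If this set has mass zero, take $f'=f$.

Otherwise, note that $h$ is built from its default model by $m_j$ successive patches with models in $\mathcal F_{j-1}$. Perform these patches in order. After each one, use the induction hypothesis for $\mathcal D$ conditioned on $A\cap g$ to replace the result by a member of $\mathcal F_{j-1}$. This gives $h'\in\mathcal F_{j-1}$ that differs from $h$ with conditional probability at most $m_j\delta_{j-1}$.

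Put the rule "if $x\in g$, use $h'$" in front of the list of $f$. The new list has $m_j+1$ rules, so some rule is the first to apply with probability at most $1/(m_j+1)$. Deleting that rule changes predictions only on those points, and gives $f'\in\mathcal F_j$. The total probability of disagreement is at most $m_j\delta_{j-1}+1/(m_j+1)\le\delta_j$. □

*Proof of Theorem 6.5.* Apply Lemma F.1 with $A=\mathcal X$ and $j=t$. Losses lie in $[0,1]$, so

$$L(\mathcal D,f)-\alpha\le L(\mathcal D,f')\le L(\mathcal D,f)-\mu_g\big(L(\mathcal D,f,g)-L(\mathcal D,h,g)\big)+2/m.$$

This is the stated inequality.

Every member of $\mathcal F_t$ is a decision tree of one fixed shape, with $S=\prod_{j=1}^t(m_j+1)$ leaves and $S-1$ group tests. Since $2m_j=(2m)^{2^{t-j}}$, we have $S\le(2m)^{2^t}$. For each $\tau$, the functions $s_{f,\tau}$ with $f\in\mathcal F_t$ have at most $(en)^{2Sv}$ patterns on $n$ points. By the remark following (1), the capacity is at most $Sv$.

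If $\mathcal H$ consists of classifiers, so does $\mathcal F_t$. Its number of patterns is polynomial in $n$, so its VC dimension is finite. □

## G Declaration of LLM Usage

This paper, including its proofs, was written by a language model (Claude).
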